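# Polynomial lower bounds on the degree of Gröbner bases for ranked data

Claude

*Autonomous unpublished manuscript*

We give lower bounds on the degree of Gröbner bases for the toric ideal of the $n\times n$ permutation matrices, which governs conditional sampling of ranked data. For large $n$, every term order requires degree at least $n^{1/300}$. For $n\ge3$, every graded reverse lexicographic order requires degree at least $n/12+1$, which matches the upper bound of Diaconis and Sturmfels up to a constant factor. The ideal itself is generated in degree three.

*Key words and phrases.* Ranked data, Birkhoff polytope, Markov bases, Gröbner bases, flow polytopes.

## 1. Introduction

This paper asks how small a Gröbner basis for ranked data can be. Suppose that each of $N$ people ranks $n$ items. The *data set* $f$ is a multiset of $N$ permutations of $[n]=\{1,\dots,n\}$, and its first-order summary is the sum of their permutation matrices. The data sets with a given summary form a *fiber*. A *move of degree $d$* replaces $d$ permutations by $d$ others with the same summary. Diaconis and Sturmfels (1998) sample from a fiber by a random walk whose moves come from a Gröbner basis of
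$$
I_n=\ker\Bigl(K[x_\pi:\pi\in S_n]\to K[t_{ij}]\Bigr),\qquad x_\pi\mapsto\prod_i t_{i,\pi(i)} .
$$
Here $K$ is any field. Their Theorem 6.1 says that the reduced Gröbner basis has degree at most $n$ for each of the $(n!)!$ graded reverse lexicographic (grevlex) orders.

The case of four items illustrates the question. The Gröbner basis which they used to analyze a survey on four political goals has 199 elements, five of degree four. Moves of degree two and three already connect every fiber. A Gröbner basis must do more than connect: it must lead from each data set to the least one in its fiber without ever stepping upward. Diaconis and Eriksson (2006), Remark 9, found evidence that no term order avoids degree four in this example, and raised the possibility that degree $n$ is always needed.

We prove two results in this direction. The first shows that reordering the variables gains at most a constant factor.

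**THEOREM 1.1.** *Let $n\ge3$. For every graded reverse lexicographic order on the variables $x_\pi$, every Gröbner basis of $I_n$ contains an element of degree at least $n/12+1$.*

The main result shows that no term order brings the degree below a fixed power of $n$.

**THEOREM 1.2.** *There is an $n_0$ such that, for $n\ge n_0$ and every term order on $K[x_\pi:\pi\in S_n]$, every Gröbner basis of $I_n$ contains an element of degree at least $n^{1/300}$.*

Section 2 contains the algebraic background and a review of earlier work. Section 3 proves Theorem 1.1 and may be read directly after Section 2.1.

Sections 4–6 prove Theorem 1.2. The term order is represented by a weight on $S_n$, which is split into a smooth part and a residual. A number $\Lambda>0$ measures both the nonlinearity of the smooth part and the size of the residual outside a small exceptional set. Assuming that the degree is small, Section 4 shows that the smooth part is nearly linear and that the residual has no large positive values. Section 5 shows that large negative values are exponentially rare. Section 6 deduces that $\Lambda$ can be halved, which is a contradiction. Each step exhibits two light data sets between which small moves must pass through a heavy one.

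## 2. Some algebra

Section 2.1 translates Gröbner bases into weights and digraphs. Section 2.2 reviews the literature. Section 2.3 gives tests for a function on $S_n$ to be nearly linear.

### 2.1. Weights and digraphs

Permutations are composed from right to left. Given a *base* $\beta\in S_n$, draw $\beta\sigma$ as the set of arcs $i\to\sigma(i)$, so that fixed points of $\sigma$ are loops. Two data sets lie in the same fiber exactly when they have the same multiset of arcs. The permutations inserted by a move use only arcs of the permutations removed. Conversely, if all arcs of $\beta\sigma$ occur in $f$, then $\beta\sigma$ belongs to some data set in the fiber of $f$, by Birkhoff's theorem.

For $F:S_n\to\mathbb R$, write $F(f)=\sum_{\pi\in f}F(\pi)$. Call $F$ *linear* if $F(\pi)=\sum_i\lambda(i,\pi(i))$ for some array $\lambda$. Linear functions are constant on fibers. Put
$$
D_{\sigma,\tau}F(\pi)=F(\pi)-F(\pi\sigma)-F(\pi\tau)+F(\pi\sigma\tau).
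$$
When $\sigma,\tau$ are disjoint transpositions, this number is called a *gap* of $F$. All gaps of a linear function vanish.

**LEMMA 2.1.** *Suppose that $I_n$ has a Gröbner basis with all degrees less than $k$. Then there is a weight $w:S_n\to\mathbb R$, with no gap equal to zero, such that any two data sets $f,f'$ in a fiber are joined by moves of degree less than $k$ through data sets of weight at most $\max\{w(f),w(f')\}$.*

**PROOF.** The reduced Gröbner basis consists of homogeneous binomials of degree less than $k$. Some weight makes each leading term strictly heavier than the corresponding trailing term [Sturmfels (1996), Proposition 1.11]. This condition is open, so we may take all gaps nonzero. Reduction leads from both $f$ and $f'$ to the same normal form, and each step lowers the weight. ∎

### 2.2. Literature review

Diaconis and Eriksson (2006) conjectured that $I_n$ is generated in degree three, and Yamaguchi, Ogawa and Takemura (2014) proved this. Lenz (2010) constructed particular grevlex orders which attain degree $n$. That result leaves open what the best order achieves.

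The Birkhoff polytope is a flow polytope. Haase and Paffenholz (2009) found quadratic Gröbner bases for smooth $3\times3$ transportation polytopes. Domokos and Joó (2021) showed that flow polytopes of dimension at most four have Gröbner bases of degree at most three. Their Question 1.2(i) asks whether this holds for all flow polytopes and, if not, for a good degree bound. Theorem 1.2 shows that any such bound must grow as a power of the dimension.

Ohsugi and Hibi (1999) gave a quadratically generated toric ideal with no quadratic Gröbner basis. Quadratic Gröbner bases were recently ruled out for the Fano matroid by De Loera, Ferroni, Morales and Rambau (2026) and by Backman, Cheung, Lasoń, Liu and Michałek (2026).

Two ideas below come from other subjects. The smoothing in Section 4 is modeled on the self-correction of Blum, Luby and Rubinfeld (1993). The extremal choice in Section 5 is a form of the passage to a spread subfamily, as in Alweiss, Lovett, Wu and Zhang (2021). We also use the theorem of Bondy and Simonovits (1974): for $k\ge2$, a graph with $n$ vertices and more than $100kn^{1+1/k}$ edges contains a cycle of length $2k$.

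### 2.3. Nearly linear functions

All constants implied by $O(\cdot)$ are absolute.

**LEMMA 2.2.** (a) *Let $|R|\ge3$ and $*\notin R$. Let $F$ be defined on the permutations of $R\cup\{*\}$ which move $*$. Suppose that $D_{(s\,a),(*\,b)}F(\sigma)=0$ whenever $s,a,b\in R$ are distinct and $\sigma(s)=*$. Then $F$ is the restriction of a linear function.*

(b) *A function on $S_4$ whose gaps all vanish is linear.*

**PROOF.** (a) Let $\sigma(s)=*$ and $\sigma(a)=u$. The increment $F(\sigma(s\,a))-F(\sigma)$ is unchanged when $\sigma$ is multiplied on the right by $(*\,b)$, $b\ne s,a$. These transpositions generate all permutations fixing $s$ and $a$. Hence the increment is a function $\Delta_u(s,a)$, antisymmetric in $s,a$.

For distinct $s,a,x\in R$, put $G_u=\Delta_u(s,a)+\Delta_u(a,x)+\Delta_u(x,s)$. Start with the values $*,u,v$ in positions $s,a,x$, and carry $*$ twice around $s\to a\to x\to s$ by transpositions. This restores the permutation, so $G_u+G_v=0$ for $u\ne v$. There are at least three values, so every $G_u$ vanishes.

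Thus $\Delta_u(s,a)=\lambda(s,u)-\lambda(a,u)$ for some array $\lambda$, which we take to be zero in row and column $*$. After subtracting the associated linear function, all these increments vanish. What remains depends only on $\sigma(*)$ and is therefore linear.

(b) By (a), we may assume that $F$ vanishes on the permutations moving $*$. For $\sigma$ fixing $*$, the gap $D_{(s\,a),(*\,b)}F(\sigma)$ equals $F(\sigma)-F(\sigma(s\,a))$. So $F$ is a multiple of the indicator of $\sigma(*)=*$, which is linear. ∎

For $|R|\le5$ these are statements about vector spaces of bounded dimension. Hence, if the gaps in either hypothesis are at most $\delta$ in absolute value, then $F$ is within $O(\delta)$ of a linear function.

**LEMMA 2.3.** *Let $n\ge4$, and suppose that all gaps of $F:S_n\to\mathbb R$ are at most $\delta$ in absolute value. For each $\beta$ there is a linear $\ell$ such that $|(F-\ell)(\beta\sigma)|=O(r^2\delta)$ whenever $\sigma$ moves at most $r$ points.*

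**PROOF.** We may take $\beta$ to be the identity. Suppose that $\sigma,\sigma'$ each move at most $r$ points and agree at $i$ and $j$. Then $\sigma^{-1}\sigma'$ is a product of at most $2r$ transpositions disjoint from $(i\,j)$, so
$$
F(\sigma(i\,j))-F(\sigma)=F(\sigma'(i\,j))-F(\sigma')+O(r\delta). \tag{2.1}
$$

Let $\lambda$ vanish in row 1 and column 1. For $i,u\neq1$, put $\lambda(i,u)=F(\sigma)-F(\sigma(1\,i))$, where $\sigma=(i\,u)$, or the identity if $i=u$. Subtract the associated linear function from $F$. By (2.1), we now have
$$
F(\sigma)-F(\sigma(1\,i))=O(\delta)\quad\text{if $\sigma$ fixes 1 and moves at most 8 points.} \tag{2.2}
$$

Given positions $i,j$ and values $u,v$, choose four-element sets $V\ni1,i,j$ and $V'\ni1,u,v$. Fix a bijection between their complements which is the identity outside $V\cup V'$. Its extensions form a copy of $S_4$, and each moves at most 8 points. On this copy $F$ is within $O(\delta)$ of a linear function. Up to an additive constant, the coefficients of that function may be taken to vanish in row 1 and column 1. By (2.2), the others are $O(\delta)$.

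So, within this copy, exchanging the values $u,v$ in positions $i,j$ changes $F$ by $O(\delta)$. By (2.1), any transposition changes $F$ by $O(r\delta)$ at a permutation moving at most $r$ points. Such a permutation is a product of at most $r$ transpositions inside its support. Subtracting the constant $F(\mathrm{id})$ finishes the proof. ∎

## 3. Reverse lexicographic orders

We use one property of grevlex order. Given two monomials of equal degree, consider the smallest variable occurring in either. If it occurs in only one of them, that monomial is the smaller.

**PROOF OF THEOREM 1.1.** The ideal is nonzero and contains no linear forms, so we may assume $n\ge13$. After left multiplication by a fixed permutation, the smallest variable is $x_{\mathrm{id}}$.

Put $m=\lceil n/4\rceil$. Choose distinct points $a_1,\dots,a_m$, indexed modulo $m$, and $b_{j,r}$ for $1\le j<m$ and $1\le r\le3$. Let $G$ be the digraph with a loop at every point of $[n]$ and the arcs
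$$
a_j\to b_{j,r},\qquad a_{j+1}\to b_{j,r},\qquad b_{j,r}\to a_{j+2},\qquad b_{j,r}\to a_{j+3}.
$$
Along a cycle other than a loop, the index of the $a$'s advances by 1, 2 or 3 at a time. Such a cycle therefore contains at least $m/3$ of them.

Among the nonidentity permutations supported on $G$, let $\mu$ have the smallest variable. For each $j$, the points $b_{j,r}$ can be entered only from $a_j$ and $a_{j+1}$, so $\mu$ fixes one of the three. Call it $b_j$.

Ignoring directions, the arcs into the $b_j$ form the path $a_1,b_1,a_2,\dots,b_{m-1},a_m$. The arcs out of them form the path $a_3,b_1,a_4,\dots,b_{m-1},a_{m+2}$. Deleting $a_i$ from either path leaves a unique perfect matching. These two matchings define a permutation $\tau_i$ which moves exactly the $b_j$ and the $a_l$ with $l\neq i$.

A permutation using only arcs of $\tau_1,\dots,\tau_m$ moves every $b_j$. It thus fixes exactly one $a_i$ and equals $\tau_i$. Since the loop at $a_i$ determines the multiplicity of $\tau_i$,
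$$
\text{a data set made of the $\tau_i$ is alone in its fiber.} \tag{3.1}
$$

The data set $\{\mu,\tau_1,\dots,\tau_m\}$ contains all $n$ loops but not the identity. Another data set in its fiber contains the identity, so its monomial lies in the initial ideal. Let the subset $f$ give a minimal generator of the initial ideal, and let $f'$ be a smaller data set in the fiber of $f$.

By (3.1), $\mu\in f$ and $\mu\notin f'$. All members of $f$ and $f'$ are supported on $G$, so the choice of $\mu$ forces $\mathrm{id}\in f'$. Thus $f$ contains all loops. In particular it contains $\tau_i$ whenever $\mu$ moves $a_i$, and $|f|\ge m/3+1$. ∎

## 4. Smoothing the weight

For the rest of the paper $n$ is large, and
$$
k=\lceil n^{1/300}\rceil,\qquad L=k^5,\qquad\text{so that } k^{290}\le n\le k^{300}.
$$
We suppose that $I_n$ has a Gröbner basis with all degrees less than $k$, and take $w$ from Lemma 2.1. Section 4.1 defines the residual and fixes the scale. Sections 4.2 and 4.3 treat the smooth part, and Section 4.4 bounds the residual from above.

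### 4.1. Strings, rings and the residual

A *string* is a sequence $\gamma=(x_1,\dots,x_m)$ of points, called its letters. If $p,x_1,\dots,x_m$ are distinct, $(p\,\gamma)$ denotes the cycle $(p\;x_1\cdots x_m)$. Expressions such as $(s\,a\,\gamma\,b)$ are read in the same way. If $\gamma$ follows $p$ in a cycle of $\sigma$, and $\sigma'$ results from deleting $\gamma$ from that cycle, then
$$
\sigma=\sigma'\,(p\,\gamma). \tag{4.1}
$$

A *random string* is uniform on $[n]^L$. Events concerning $\beta(p\,\gamma)$ include the requirement that this permutation be defined. We often condition a random string to have distinct letters and to avoid a given set of at most $k^7$ points. This at most doubles the probability of any event.

A *ring* is a cyclic sequence $\gamma_1,\dots,\gamma_{2k}$ of strings of length at least three with the following property. The strings $\gamma_{2i-1},\gamma_{2i}$ share their last letter, the strings $\gamma_{2i},\gamma_{2i+1}$ share their first letter, and no other letters coincide.

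Call $\alpha,\pi$ a *distant pair* if $\alpha^{-1}\pi$ moves between $k^2$ and $3L$ points and has at most $k$ nontrivial cycles. A set of permutations is *thin* if it contains no distant pair. If $\gamma,\gamma'$ are disjoint strings of length $L$, then $(p\,\gamma)^{-1}(p\,\gamma')$ is a cycle of length $2L+1$. Hence, for a thin set $\Theta$ and a random string $\gamma$,
$$
P\{\beta(p\,\gamma)\in\Theta\}\le L^2/n, \tag{4.2}
$$
since all strings in this event meet any one of them.

Let $c,c'$ be independent uniform cycles of length $L+1$. Define the *residual* $e(\pi)$ to be a median of $D_{c,c'}w(\pi)$, and call $w-e$ the *smooth part*. Let $\Lambda\ge0$ be the least number such that
$$
\text{all gaps of $w-e$ lie in $[-\Lambda,\Lambda]$, and }\ \Theta=\{\pi:|e(\pi)|>\Lambda\}\ \text{ is thin.} \tag{4.3}
$$

For a base $\beta$ and distinct points $s,a,b$, put
$$
J(\gamma)=w(\beta(s\,\gamma))-w(\beta(s\,a\,\gamma))-w(\beta(s\,\gamma\,b))+w(\beta(s\,a\,\gamma\,b)). \tag{4.4}
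$$
This is the gap $D_{(s\,a),(z\,b)}w(\beta(s\,\gamma))$, where $z$ is the last letter of $\gamma$. By (4.1) and (4.2), the four permutations are defined and lie outside $\Theta$ with probability $1-O(L^2/n)$. In that case $|J(\gamma)|\le5\Lambda$. No gap of $w$ vanishes, so $\Lambda>0$.

Rescale $w$ and $e$ so that $\Lambda=1$. We will reach a contradiction by showing that (4.3) also holds with $\Lambda=1/2$.

### 4.2. Random gaps

**LEMMA 4.1.** *For every $\beta$ and distinct $s,a,b$, a random string satisfies $P\{|J(\gamma)|>k^{-45}\}=O(k^{-45})$.*

**PROOF.** Put $\eta=k^{-45}$. Consider the strings for which $|J(\gamma)|>\eta$ and the four permutations in (4.4) lie outside $\Theta$. It suffices to show that they have density less than $\eta$ in $[n]^L$. Suppose not.

By Lemma 2.3 applied to $w-e$, there is a single linear $\ell$ such that $w-\ell=O(L^2)$ at all these permutations. Classify the strings by the four values of $w-\ell$, using intervals of length $\eta/(8k)$. There are $O(k^{224})$ classes, so some class $U$ has density at least $k^{-270}$.

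Call $(u,v)$ rich if $U$ contains at least a fraction $k^{-270}/2$ of the strings with first letter $u$ and last letter $v$. There are at least $k^{-270}n^2/2$ rich pairs. Some partition of $[n]$ into two parts has $u$ in the first part and $v$ in the second for at least a quarter of them. By the theorem of Bondy and Simonovits, the resulting bipartite graph has a cycle of length $2k$.

Among strings with given ends, those with an interior letter in a given set of $2kL$ points form a fraction at most $2kL^2/n\le2k^{-279}$. So we can choose strings of $U$ for the edges of this cycle, one at a time, to form a ring $\gamma_1,\dots,\gamma_{2k}$.

Consider the fiber of
$$
\{\beta(s\,\gamma_i):i\text{ odd}\}\cup\{\beta(s\,a\,\gamma_i\,b):i\text{ even}\}.
$$
There is no loop at $s$, and all cycles other than loops pass through $s$. Each data set in the fiber therefore consists of one of the four permutations in (4.4) for each $\gamma_i$. Of two strings with the same first letter, exactly one receives $a$. Of two with the same last letter, exactly one receives $b$.

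Let $y$ be the number of strings receiving both. Since all $\gamma_i$ lie in $U$, the weight of the data set is within $\eta/4$ of $C+yJ(\gamma_1)$, where $C$ depends only on the fiber. Here $0\le y\le k$. If $y=0$ or $y=k$, the strings receiving $a$ alternate around the ring. Each extreme is thus attained by exactly two data sets, and these have no member in common.

For one of the two extremes, both data sets are strictly lighter than all others in the fiber. By Lemma 2.1 they differ by one move of degree less than $k$. But they differ in $2k$ members. ∎

### 4.3. Self-correction

Write $X\approx Y$ if $X$ and $Y$ are defined and satisfy $|X-Y|=O(k^{-35})$ outside an event of probability $O(k^{-35})$.

**LEMMA 4.2.** *All gaps of $w-e$ are $O(k^{-35})$. Moreover, for every $\beta$ and $p$, a random string satisfies*
$$
P\{|e(\beta(p\,\gamma))|>k^{-34}\}\le k^{-34}. \tag{4.5}
$$

**PROOF.** Let $\sigma,\tau$ have disjoint supports, each of size at most $L+1$, and let $s$ lie outside both. We first show that, for every $\pi$,
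$$
D_{\sigma,\tau}w(\pi(s\,\gamma))\approx0. \tag{4.6}
$$

Suppose that $\sigma,\tau$ are transpositions, and let $R$ consist of $s$ and their supports. For a permutation $\nu$ of $R\cup\{*\}$ moving $*$, let $\nu[\gamma]$ result from writing $\gamma$ for $*$ in its cycle notation. Put $F(\nu)=w(\pi\nu[\gamma])$. The gaps of $F$ listed in Lemma 2.2(a) are bounded in number, and each has the form (4.4). By Lemma 4.1, $F$ is within $O(k^{-45})$ of a linear function outside an event of probability $O(k^{-45})$. The left side of (4.6) is a gap of $F$, so it obeys the same bounds. For general $\sigma,\tau$, that expression telescopes into at most $L^2=k^{10}$ such gaps. This proves (4.6).

The bounds are uniform. They therefore remain true when $\pi,\sigma,\tau,s$ are random and independent of $\gamma$. In particular, $(s\,\gamma)$ may be replaced by a uniform cycle of length $L+1$.

For pairwise disjoint cycles $c,c',c''$ there is the identity
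$$
D_{c,c'}w(\pi)-D_{c'',c'}w(\pi)=D_{c,c'}w(\pi c'')-D_{c'',c'}w(\pi c).
$$
For independent uniform cycles of length $L+1$, both terms on the right are $\approx0$. Replacing first $c$ and then $c'$ shows that $Y=D_{c,c'}w(\pi)$ satisfies $Y\approx Y'$, where $Y'$ is an independent copy. Since $e(\pi)$ is a median, $P\{|Y-e(\pi)|>t\}\le2P\{|Y-Y'|>t\}$. Hence
$$
e(\pi)\approx D_{c,c'}w(\pi). \tag{4.7}
$$

Taking $\pi=\beta(p\,\gamma)$ and applying (4.6) gives (4.5). Next, (4.7) says that
$$
(w-e)(\pi)\approx w(\pi c)+w(\pi c')-w(\pi cc').
$$
Apply this at the four permutations of a gap. The cycles $c,c'$ avoid its two transpositions $\sigma,\tau$ with probability $1-O(L/n)$, so
$$
D_{\sigma,\tau}(w-e)(\pi)\approx D_{\sigma,\tau}w(\pi c)+D_{\sigma,\tau}w(\pi c')-D_{\sigma,\tau}w(\pi cc')\approx0 .
$$
The left side is not random, so it is $O(k^{-35})$. ∎

Lemma 2.1 now applies to the residual, with a small error.

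**COROLLARY 4.3.** *Let $f$ have at most $k^3$ members, all agreeing with a base $\beta$ outside one set of at most $k^7$ points. Then any $f'$ in its fiber is joined to $f$ by moves of degree less than $k$ through data sets on which $e$ is at most $\max\{e(f),e(f')\}+k^{-17}$.*

**PROOF.** By Lemmas 2.3 and 4.2, $w-e$ is within $O(k^{14-35})$ of a linear function on all permutations occurring in the fiber. So $w-e$ varies by $O(k^{-18})$ over the fiber. Apply Lemma 2.1. ∎

### 4.4. Positive values

**LEMMA 4.4.** *For every $\alpha\in S_n$, we have $e(\alpha)\le k^{-16}$.*

**PROOF.** Fix distinct points $s,s'$, and choose uniformly a ring of strings of length $L$ avoiding them. Put
$$
f=\{\alpha(s\,\gamma_i):i\text{ odd}\}\cup\{\alpha(s'\,\gamma_i):i\text{ even}\},
$$
and define $f'$ by exchanging odd and even. These lie in the same fiber.

Apart from $\alpha$, the permutations using only arcs of $f$ are
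$$
\alpha(s\,\gamma_i),\qquad\alpha(s'\,\gamma_i),\qquad\alpha(s\,\gamma_i)(s'\,\gamma_j),\qquad\alpha(s\,\gamma_i\,s'\,\gamma_j),
$$
with $\gamma_i,\gamma_j$ disjoint. There are $O(k^2)$ of them. Condition on $\gamma_j$ where it appears, and apply (4.1) and (4.5) to $\gamma_i$. A union bound gives a ring for which $|e|\le k^{-34}$ at all of them.

A data set in the fiber has $2k$ members and uses each string once. If it does not contain $\alpha$, each member uses exactly one string. Neighboring strings must then use different points of $\{s,s'\}$, so the data set is $f$ or $f'$. These two are disjoint, so the path from Corollary 4.3 passes through a data set containing $\alpha$. It follows that $e(\alpha)\le4k\cdot k^{-34}+k^{-17}$. ∎

## 5. Negative values of the residual

The fiber used in Section 6 involves exponentially many permutations, so (4.5) is too weak for it. This section gives the required improvement. Call $-e(\pi)$ the *depth* of $\pi$.

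**PROPOSITION 5.1.** *For every $\beta$ and $p$, a random string satisfies*
$$
P\{e(\beta(p\,\gamma))<-1/(12k)\}\le2^{-6k}.
$$

Suppose that this fails for some $\beta$ and $p$. A set of density $2^{-6k}$ need not contain a ring, since all its strings may share interior letters. We therefore allow a string to be cut into pieces. Section 5.1 chooses the pieces, Section 5.2 builds one ring for each piece, and Section 5.3 derives a contradiction. Logarithms are to base 2.

### 5.1. An extremal template

A *template* consists of a base $\beta$, distinct points $p_1,\dots,p_h$ called *hubs*, and positive lengths $m_1,\dots,m_h$. We require $h\ge1$ and $m=\sum m_j\le L$. A word $x\in[n]^m$ is read as strings $\gamma_1,\dots,\gamma_h$ of these lengths. It is *proper* if its letters are distinct and differ from the hubs. It then represents
$$
\pi(x)=\beta(p_1\,\gamma_1)\cdots(p_h\,\gamma_h).
$$
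By (4.1), fixing some but not all letters of a proper word gives a new template. Its strings are the maximal runs of unfixed letters, and its hubs are the points preceding those runs.

Put $q=1+1/(8k)$ and $A=128\log k$. The *levels* are the intervals $(1,\infty)$ and $(q^{-t},q^{1-t}]$, $t=1,2,\dots$. At most $k^2$ levels meet $(k^{-5},\infty)$.

Given a template and a level with lower endpoint $d$, let $U$ be the set of proper words whose depth lies in that level. If $U\neq\emptyset$, put
$$
\rho=\log\frac{n^m}{|U|}+Ah,\qquad\Phi=\frac{\rho}{\sqrt m\,\min(d,1/k)}.
$$
Only finitely many choices have $U\ne\emptyset$. Fix one which minimizes $\Phi$. From now on $\beta,p_j,h,m,d,U,\rho$ refer to this choice.

The assumed failure of the proposition gives a competitor with one string of length $L$, with lower endpoint at least $1/(13k)$, and with $\rho$ at most $6k+2\log k+A\le7k$. Hence $\Phi\le100k^2/\sqrt L$. Since $\rho\ge Ah\ge100h$ and $m\le L$, this gives
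$$
\rho\le100k,\qquad h\le k,\qquad d\ge k^{-2},\qquad \rho^2/m\le10^4k^{-3}. \tag{5.1}
$$

Minimality has three further consequences. The first two follow by summing over levels. A uniform word in any template with $m'$ letters and $h'$ strings satisfies
$$
P\{\text{depth}>d\}\le k^2\,2^{Ah'-\rho\sqrt{m'/m}}. \tag{5.2}
$$
A uniform word in any template with one string of length $L$ satisfies
$$
P\{\text{depth}>t\}\le k^2\,2^{A-\rho t/(2d)}\qquad(k^{-5}\le t\le d), \tag{5.3}
$$
because every level involved has lower endpoint at least $t/2$.

For the third, let $X$ be uniform on $U$. Prescribe $z<m$ letters, in positions which leave $h'$ runs of unfixed letters. The corresponding quantity $\rho'$ for the new template, at the same level, is at least $\rho\sqrt{1-z/m}\ge\rho(1-z/m)$. Rearranging gives
$$
P\{X\text{ has the prescribed letters}\}\le n^{-z}\,2^{\rho z/m+A(h'-h)}. \tag{5.4}
$$

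For $Q\subseteq[h]$, let $\theta(Q)=\sum_{j\in Q}m_j/m$. Then
$$
A|Q|\le\rho\,\theta(Q). \tag{5.5}
$$
For $Q=[h]$ this follows from the definition of $\rho$. Otherwise, apply (5.4) to the most likely value of the strings indexed by $Q$. In particular, (5.1) and (5.5) give $m_j\ge Am/\rho\ge k^3$ for every $j$.

### 5.2. Rings and mixtures

Let $X^1,\dots,X^{2k}$ be words, and write $\gamma^i_j$ for the $j$th string of $X^i$. For $\varphi:[h]\to[2k]$, the *mixture* $\pi_\varphi$ is $\beta\prod_j(p_j\,\gamma_j^{\varphi(j)})$. Constant maps give the permutations $\pi(X^i)$.

**LEMMA 5.2.** *There are $X^1,\dots,X^{2k}\in U$ such that* (a) *for each $j$ the strings $\gamma_j^1,\dots,\gamma_j^{2k}$ form a ring, and these $h$ rings are disjoint;* (b) *every mixture has depth at most $qd$.*

**PROOF.** Let $E(X)\in[n]^{2h}$ list the first and last letters of the strings of $X$. By (5.1) and (5.4), each value of $E(X)$ has probability at most $(1+k^{-2})n^{-2h}$. Call a value typical if it has probability at least $n^{-2h}/2$. All but a fraction $2k^{-2}$ of the values are typical.

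The end letters of $h$ rings consist of $2kh$ points, and they determine the lists of ends $\xi_1,\dots,\xi_{2k}$ of the words. If these points are chosen independently and uniformly, each $\xi_i$ is uniform. So we may fix distinct points for which every $\xi_i$ is typical.

Choose the $X^i$ independently, with $X^i$ uniform on $U$ subject to $E(X^i)=\xi_i$. By (5.4), an interior letter takes any given value with probability at most $4\cdot2^A/n=4k^{128}/n$. So (a) fails with probability at most $(2kL)^2\cdot4k^{128}/n=o(1)$.

Now fix a nonconstant $\varphi$, and call its nonempty fibers *blocks*. Let $B$ be a block with $\theta(B)$ largest, and put $y=h-|B|\ge1$. There is a union $Q$ of blocks such that $\theta=\theta(Q)$ satisfies
$$
(1-\theta(B))/4\le\theta\le1/2.
$$
Indeed, if $\theta(B)\ge1/2$, take the complement of $B$. Otherwise, add blocks in decreasing order of $\theta$ until the total first reaches $1/4$. By (5.5), $\rho\theta\ge Ay/4$.

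Consider a block $B'=\varphi^{-1}(i)$, and the interior letters of the strings of $X^i$ indexed by $B'$. Apply (5.4) to these letters together with all $2h$ ends, and use that $\xi_i$ is typical. Their law is at most $4\cdot2^{\rho\theta(B')-A|B'|}$ times the uniform law. Different blocks come from independent words. Hence, given the strings of $\pi_\varphi$ outside $Q$, the law of its interior letters in $Q$ is at most
$$
4^{|Q|}\,2^{\rho\theta-A|Q|}
$$
times the uniform law.

These letters form a template with $|Q|$ strings and at least $0.9\,\theta m$ letters. Since $\theta\le1/2$, we have $\sqrt{0.9\,\theta}\ge4\theta/3$. By (5.2) and (5.5), the probability that $\pi_\varphi$ comes from a proper word and has depth greater than $d$ is at most
$$
k^2\,4^{|Q|}\,2^{-\rho\theta/3}\le k^2\,2^{-\rho\theta/4}\le k^2\,2^{-Ay/16}=k^{2-8y}.
$$
At most $2k(2kh)^y\le k^{4y}$ maps $\varphi$ have a given value of $y$. Summing over $y\ge1$ gives $o(1)$. We may thus fix words satisfying (a) for which every nonconstant mixture has depth at most $d$.

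Finally, $X^1$ and $X^3$ have no letter in common. So $\pi(X^1)^{-1}\pi(X^3)$ has $h\le k$ nontrivial cycles and moves $2m+h$ points, and the two permutations form a distant pair. Since $\{|e|>1\}$ is thin, the chosen level is not $(1,\infty)$. It is therefore $(d,qd]$, which proves (b) for constant maps. ∎

### 5.3. A barrier

**PROOF OF PROPOSITION 5.1.** Fix the words of Lemma 5.2. Choose strings $\kappa_0,\dots,\kappa_h$ of length $L$ uniformly, subject to all their letters being distinct and avoiding the hubs and rings. Put $\beta_0=\beta\prod_{j=1}^h(p_j\,\kappa_j)$, and let
$$
f=\{\pi(X^i):i\text{ odd}\}\cup\{\beta_0(\kappa_0\,\gamma^i_j):i\text{ even},\ 1\le j\le h\}.
$$
Define $f'$ by exchanging odd and even.

Draw both with base $\beta$. In either data set, each first letter of ring $j$ is entered once from $p_j$ and once from $\kappa_0$. Each last letter leads once to $p_j$ and once to $\kappa_0$. The remaining arcs also agree, so $f$ and $f'$ lie in one fiber. There are no loops at the hubs.

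Consider a permutation using only these arcs. From $p_j$ it enters either $\kappa_j$ or ring $j$. Let $y$ be the number of hubs from which it enters a ring. Call it *marked* if it traverses some $\kappa_j$, $0\le j\le h$. An unmarked permutation is a mixture and has $y=h$.

A marked permutation is determined by the ring strings entered from hubs, by the string (if any) entered from $\kappa_0$, and by which of two arcs leaves the latter string. So at most $5k^2(2k^2)^y$ marked permutations have a given value of $y$. We claim that the $\kappa_j$ can be chosen so that
$$
\text{every marked permutation has depth at most }\ k^{-34}+\frac{dy}{4h}. \tag{5.6}
$$

For a given marked permutation, pick a $\kappa_j$ which it traverses, condition on the others, and use (4.1). There are $O(k^{32})$ marked permutations with $y<16$. By (4.5), each violates (5.6) with probability at most $2k^{-34}$. For $y\ge16$, apply (5.3) with $t=dy/(4h)$. Since $\rho\ge Ah$, the probability of a violation is at most
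$$
2k^2\,2^{A-Ay/8}\le2k^{2-8y}.
$$
The sum of all these probabilities is $o(1)$, which proves the claim.

Each $\pi(X^i)$ has depth greater than $d$. By Lemma 4.4, both $e(f)$ and $e(f')$ are at most $-kd+k^{-13}$.

In every data set of the fiber, the values of $y$ sum to $kh$. So there are $k-x$ unmarked members for some $x\ge0$, and the values of $y$ over the marked members sum to $xh$. If $x\ge1$, Lemma 5.2(b) and (5.6) bound the total depth by
$$
(k-x)qd+\frac{xd}4+k^{-31}\le kd-\frac{5d}8+k^{-31}.
$$
Since $d\ge k^{-2}$, no such data set lies on the path from $f$ to $f'$ given by Corollary 4.3.

Every data set on that path therefore has exactly $k$ unmarked members. The arcs between $p_1$ and ring 1 have multiplicity one, so the strings which these members take from ring 1 have distinct first letters and distinct last letters. They are either all the odd strings or all the even strings. A move of degree less than $k$ leaves an unmarked member in place, and so preserves this parity. But the parity is odd for $f$ and even for $f'$. This contradiction proves the proposition. ∎

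## 6. General term orders

It remains to rule out a distant pair of deep permutations. The fiber used for this is a version of the one in Section 3, with random strings in place of the points $b_j$.

**PROPOSITION 6.1.** *The set $\{\pi:e(\pi)\le-1/2\}$ is thin.*

**PROOF.** Suppose that it contains a distant pair $\alpha$, $\alpha\sigma$. Then $\sigma$ has a cycle $C$ of length at least $k$. Choose distinct points $a_1,\dots,a_k$ on $C$. Choose strings $\gamma_1,\dots,\gamma_{k-1}$ of length $L$ uniformly, subject to all their letters being distinct and fixed by $\sigma$. Put
$$
\tau_i=\prod_{j<i}(a_j\,\gamma_j)\prod_{j\ge i}(a_{j+1}\,\gamma_j),\qquad f=\{\alpha\sigma,\alpha\tau_1,\dots,\alpha\tau_k\},
$$
and draw $f$ with base $\alpha$.

The loop at $a_i$ occurs in $\tau_i$. The loops on the strings occur in $\sigma$, and all other loops occur in $\tau_1$. So some $f'$ in the fiber contains $\alpha$. The arcs of $C$ and the loops on the strings have multiplicity one.

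A permutation using only arcs of $f$ is determined by three kinds of choices. There are at most four arcs out of each $a_i$, and at most three out of the last letter of each string. Each other nontrivial cycle of $\sigma$ is either used or not. So there are at most $24^k$ such permutations.

Call one of them *plain* if it traverses no string. A plain permutation is $\alpha$ times a product of cycles of $\sigma$. For any other, condition on all strings except one which it traverses. By (4.1), Lemma 4.4 and Proposition 5.1, it has $|e|>1/(12k)$ with probability at most $2\cdot2^{-6k}$. We may therefore fix the strings so that $|e|\le1/(12k)$ at all these permutations except the plain ones.

A plain permutation uses all loops on the strings, so a data set in the fiber contains at most one. Hence $e(f)$ and $e(f')$ are at most $-5/12$. A data set with no plain member has $e\ge-1/6$. So every data set on the path from Corollary 4.3 has exactly one plain member.

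The plain member uses $C$ at the start of the path but not at the end. Consider the first move after which it does not use $C$. Before this move, the plain member fixes none of the $a_i$. Each other member traverses all $k-1$ strings, entering them from different points $a_i$, and so fixes at most one $a_i$. The move inserts a plain permutation fixing all $k$ of these points. Its loops at the $a_i$ must come from $k$ different removed members, although the move has degree less than $k$. This is impossible. ∎

**PROOF OF THEOREM 1.2.** By Lemma 4.2, all gaps of $w-e$ are at most $1/2$ in absolute value. By Lemma 4.4 and Proposition 6.1, the set $\{|e|>1/2\}$ is thin. Thus (4.3) holds with $\Lambda=1/2$, although its least value is 1. So no Gröbner basis of $I_n$ has all degrees less than $k=\lceil n^{1/300}\rceil$. ∎

**FINAL REMARKS.** (i) Regular unimodular triangulations correspond to square-free initial ideals [Sturmfels (1996), Chapter 8]. Thus, for large $n$, every regular unimodular triangulation of the Birkhoff polytope has a minimal nonface with at least $n^{1/300}$ vertices. For pulling triangulations and $n\ge3$, the bound is $n/12+1$.

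(ii) The constants $1/300$ and $1/12$ have not been optimized. We do not know whether every term order requires degree linear in $n$, so the exact value suggested by Diaconis and Eriksson remains open.

(iii) Both theorems concern the variables $x_\pi$, in which Gröbner basis elements are moves. They make no claim about Gröbner bases after a linear change of coordinates.

## References

Alweiss, R., Lovett, S., Wu, K. and Zhang, J. (2021). Improved bounds for the sunflower lemma. *Ann. of Math.* **194** 795–815.

Backman, S., Cheung, N., Lasoń, M., Liu, G. and Michałek, M. (2026). The Gröbner version of White's conjecture is false. arXiv:2606.13960.

Blum, M., Luby, M. and Rubinfeld, R. (1993). Self-testing/correcting with applications to numerical problems. *J. Comput. System Sci.* **47** 549–595.

Bondy, J. A. and Simonovits, M. (1974). Cycles of even length in graphs. *J. Combin. Theory Ser. B* **16** 97–105.

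De Loera, J. A., Ferroni, L., Morales, S. and Rambau, J. (2026). There are matroid toric ideals without quadratic Gröbner bases. arXiv:2606.11014.

Diaconis, P. and Eriksson, N. (2006). Markov bases for noncommutative Fourier analysis of ranked data. *J. Symbolic Comput.* **41** 182–195.

Diaconis, P. and Sturmfels, B. (1998). Algebraic algorithms for sampling from conditional distributions. *Ann. Statist.* **26** 363–397.

Domokos, M. and Joó, D. (2021). Low dimensional flow polytopes and their toric ideals. arXiv:2105.04004.

Haase, C. and Paffenholz, A. (2009). Quadratic Gröbner bases for smooth $3\times3$ transportation polytopes. *J. Algebraic Combin.* **30** 477–489.

Lenz, M. (2010). Toric ideals of flow polytopes. *DMTCS Proceedings* **AN** (FPSAC 2010). arXiv:0801.0495.

Ohsugi, H. and Hibi, T. (1999). Toric ideals generated by quadratic binomials. *J. Algebra* **218** 509–527.

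Sturmfels, B. (1996). *Gröbner Bases and Convex Polytopes.* Amer. Math. Soc., Providence, RI.

Yamaguchi, T., Ogawa, M. and Takemura, A. (2014). Markov degree of the Birkhoff model. *J. Algebraic Combin.* **40** 293–311.
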